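# The 2-WL Test Is Complete in Four Dimensions, up to Finitely Many Direction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for point clouds are often measured against the Weisfeiler–Leman (WL) hierarchy, whose $k$-th level stores one feature per $k$-tuple of points. The test on pairs, 2-WL, determines every cloud in $\mathbb R^3$ up to congruence, and fails in $\mathbb R^6$. Delle Rose et al. asked what happens in between.

We answer the four-dimensional question up to a finite list of possible exceptions. There are finitely many subsets of the sphere such that 2-WL identifies every cloud in $\mathbb R^4$ whose directions from the barycenter do not form a copy of one of them. In particular, for all large $n$, the least order of a complete WL test on $n$-point subsets of $S^3$ is exactly two. No such finite list exists for 1-WL in $\mathbb R^3$ or for 2-WL in $\mathbb R^6$. We do not prove that our list is empty.

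## 1 Introduction

A model for point clouds should give congruent clouds the same output. It is *complete* if it can also separate any two non-congruent clouds, which is necessary for approximating all continuous invariant functions.

For models built on pairwise distances, the usual yardstick is the WL hierarchy. Its first level captures distance-based message passing. Its second level keeps a color for each ordered pair of points of a cloud $X$, updated by

$$c^{t+1}(x,y)=\Big(c^t(x,y),\ \{\!\{(c^t(x,z),c^t(z,y)):z\in X\}\!\}\Big).\tag{1}$$

Networks based on matrix multiplication attain the power of this test [13, 8]. Every further level multiplies the memory by the number of points, so one wants the least level that is complete. Two kinds of results are known.

1. **Upper bounds.** The $(d-1)$-WL test is complete in $\mathbb R^d$ [4]. In $\mathbb R^4$, this requires features for triples.
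2. **Lower bounds.** The 1-WL test is incomplete in $\mathbb R^3$ [14], and 2-WL is incomplete in $\mathbb R^6$ [4].

Delle Rose et al. [4] leave open whether 2-WL is complete in $\mathbb R^4$ and in $\mathbb R^5$. Dimension four is the first in which their upper bound is not known to be optimal. It is also where orientations live, when written as unit quaternions.

**Main contribution.** We prove that 2-WL identifies every cloud in $\mathbb R^4$, with arbitrary point labels, unless its set of directions belongs to a fixed finite list (Theorem 3.1). The list does not depend on the number of points. Hence 2-WL is complete on all sufficiently large clouds that lie on a sphere or are in convex position. Moreover, if any counterexample exists in $\mathbb R^4$, then one exists below a computable size.

This falls short of a full answer. We have not excluded small exceptions, our bound on their size is far too large for a computer search, and $\mathbb R^5$ remains open.

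**Significance.** Completeness outside a set of measure zero, for each fixed number of points, already holds for 1-WL [9]. Our statement is much stronger, and it is false for 1-WL in $\mathbb R^3$ and for 2-WL in $\mathbb R^6$. In those settings, counterexamples come in continuous families with arbitrarily many directions (Proposition 4.2). No construction of that kind can defeat 2-WL in $\mathbb R^4$.

### 1.1 Related work

**Frames and balanced sets.** Li et al. [12] and García et al. [6] reduce three-dimensional reconstruction to the planar case by projecting along a distinguished direction. We use this reduction, and the planar argument of [4]. Dym et al. [5] show in $\mathbb R^3$ that weighted sums of positions either give a frame or force the directions to be *balanced*. They then apply Leech's classification of balanced sets [11]. Our first two steps use the same alternative. We know of no such classification on $S^3$ (see [3]), and our new work is the treatment of the balanced case without one.

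**Congruence testing.** Closest-pair graphs, great circles and Hopf fibrations appear in the congruence algorithms of Brass and Knauer [1] and of Kim and Rote [10]. Those algorithms read coordinates. By contrast, 2-WL never sees the six distances of a tetrahedron together.

## 2 Background

**Clouds.** A *cloud* is a finite set $X\subset\mathbb R^d$ in which each point $x$ has a label $q(x)$. Two clouds are *congruent* if an isometry, possibly reversing orientation, maps one onto the other and preserves labels. After moving the barycenter to the origin, the *direction set* of $X$ is
$$D(X)=\{x/\|x\|:x\in X,\ x\ne0\}.$$

**The test.** We use the folklore version of WL, as in [4]. The 2-WL test starts from $c^0(x,y)=(q(x),q(y),\|x-y\|)$ and iterates (1). Two clouds are *equivalent* if their multisets of colors agree at every step. A cloud in $\mathbb R^d$ is *identified* if it is congruent to every equivalent cloud in $\mathbb R^d$.

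**Coherent pairs.** Whenever two clouds are compared, "determines" refers to a single function that works for both.

**Definition 2.1.** A *coherent pair* consists of finite sets $X,X'\subset\mathbb R^d$ and a coloring $c$ of $X^2\sqcup X'^2$ such that:

- **(C1)** every color occurs equally often in $X^2$ and in $X'^2$;
- **(C2)** $c(x,y)$ determines $x\cdot y$, $c(y,x)$ and $c(x,x)$;
- **(C3)** $c(x,y)$ determines $\{\!\{(c(x,z),c(z,y))\}\!\}$, where $z$ ranges over the cloud of $x$ and $y$.

The *type* of $x$ is $c(x,x)$. A *fiber* is the set of all points of one type in one cloud. A *shell at $x$* is a set $\{y:c(x,y)=a\}$, and it lies in a single fiber. The pair is *isometric* if an orthogonal map takes $X$ onto $X'$ and preserves types.

A relation is *definable* if $c(x,y)$ determines whether it contains $(x,y)$. By (C3), compositions and transitive closures of definable relations are definable. Restricting both clouds to a set of types preserves coherence.

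**Lemma 2.2.** *Two centered clouds are equivalent if and only if they carry a coherent coloring in which types determine labels.*

*Proof.* For equivalent clouds, take $c=c^t$ once the partition of $X^2\sqcup X'^2$ has stabilized. This gives (C1) and (C3). By induction, $c^t(x,y)$ determines $c^t(y,x)$, and the entry $z=x$ in (C3) gives $c(x,x)$. With $n=|X|$, norms and hence inner products follow from
$$n\|x\|^2=\sum_z\|x-z\|^2-\frac1{2n}\sum_{y,z}\|y-z\|^2 .$$
Conversely, a coherent coloring determines every $c^t$ by induction, and (C1) gives equivalence. ∎

## 3 Completeness theorem

**Theorem 3.1 (Completeness outside a finite list).** *There is a finite family $\mathcal E$ of finite subsets of $S^3$ such that 2-WL identifies every cloud $X\subset\mathbb R^4$ for which $D(X)$ is not an orthogonal image of a member of $\mathcal E$. In particular, there is an absolute, computable constant $n_0$ such that every cloud in $\mathbb R^4$ with more than $n_0$ directions is identified.*

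*Proof idea.* Appendix A gives the details. Suppose that two equivalent clouds are not congruent.

*1. Two independent shell sums suffice.* Seen from a point $x$, the test knows the projection of every point onto the span of the shell sums at $x$. If this span contains a plane, the remaining problem is planar, and the test solves it.

*2. Reduction to a balanced set.* Hence every shell at $x$ sums to a multiple of $x$. We pass to the direction set. Each of its fibers spans $\mathbb R^4$, and the size of any one fiber bounds the number of directions.

*3. Some fiber is small.* A large fiber either has close neighbors in several directions, or consists of a few long regular polygons. In the first case, non-congruence confines the fiber to a curve of bounded degree. A potential argument shows that a balanced set of this kind cannot fit on such a curve. In the second case, all fibers lie on the circles of one Hopf fibration, and we align the two clouds in $\mathbb C^2$. ∎

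## 4 Consequences and sharpness

The statements in this section are proved in Appendix D.

### 4.1 Reduction to bounded size

**Corollary 4.1.** *If 2-WL is incomplete on labeled clouds in $\mathbb R^4$, then it fails to identify some unlabeled cloud in $\mathbb R^4$ with at most $n_0$ points.*

### 4.2 The order and the dimension matter

The next examples are variants of the constructions in [14] and [2].

**Proposition 4.2.**

*(a) For every $n\ge6$, there are non-congruent unlabeled $n$-point subsets of $S^3$ that 1-WL does not distinguish. For even $n$, they lie in $\mathbb R^3$.*

*(b) There are labeled clouds in $\mathbb R^6$ with arbitrarily many directions that 2-WL does not identify.*

### 4.3 The exact order on the sphere

**Corollary 4.3.** *Let $n>\max(n_0,5)$. Then 2-WL identifies every $n$-point cloud in convex position in $\mathbb R^4$. The least $k$ for which $k$-WL is complete on the $n$-point subsets of $S^3$ is $2$.*

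## 5 Conclusion and future directions

In four dimensions, pair features determine a cloud unless its directions form one of finitely many balanced configurations. Deciding whether any of these is a true exception would finish the case $d=4$. In $\mathbb R^5$, Step 1 applies when some point has three independent shell sums, but the remaining clouds need not be balanced.

## A Proof of the completeness theorem

We prove Theorem 3.1 from two lemmas on balanced pairs, which are proved in Appendices B and C. We first record the planar argument of [4] in the form we need.

**Lemma A.1.** *Let $Y,Y'$ be finite colored multisets in $\mathbb R^2$ in which the same colors occur. Suppose that the color of $y$ determines $\|y\|$ and the multiset of pairs (color of $w$, $y\cdot w$), with $w$ ranging over the multiset containing $y$. Then a color-preserving orthogonal map takes $Y$ onto $Y'$.*

*Proof.* Either both multisets span the plane or neither does. If neither does, align a nonzero point, if there is one, with a point of the same color. Inner products with it determine all positions.

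Otherwise choose independent $y,w\in Y$ at the smallest angle. Then $Y'$ has a pair with the same colors and angle, and this angle is also minimal in $Y'$. Align the two pairs. Neither multiset meets the open cone spanned by $y$ and $w$.

Fix a color, and let $\nu$ be the difference of the counting measures of its two classes. The norm and the inner product with $y$ determine a point up to reflection in $\mathbb Ry$. So this reflection sends $\nu$ to $-\nu$, as does the reflection in $\mathbb Rw$. Thus $\nu$ vanishes on the closed cone, and on its images under the group generated by the two reflections. These images cover the plane. ∎

*Proof of Theorem 3.1.* Let $X,X'\subset\mathbb R^4$ be centered, equivalent and non-congruent. By Lemma 2.2, they form a coherent pair that is not isometric.

*1. Two independent shell sums suffice.* Consider any coherent pair in $\mathbb R^d$, $d\ge2$. For a point $x$, put $s_a=\sum_{w:\,c(x,w)=a}w$, and let $V_x$ be the span of the $s_a$. Since $\{x\}$ is a shell, $x\in V_x$. We claim that

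$$\dim V_x\ge d-2\quad\Longrightarrow\quad\text{the pair is isometric.}\tag{2}$$

Take $x'$ of the same type in the other cloud, with shell sums $s'_a$. By (C3), $c(x,z)$ determines $s_a\cdot z$. Summing over shells shows that $(s_a)$ and $(s'_a)$ have the same Gram matrix, so we may assume $s'_a=s_a$.

Choose $V\subseteq V_x$ of dimension $d-2$, with orthogonal projection $P$. Color each point $z$ by $c(x,z)$ or $c(x',z)$, according to its cloud. This color determines $Pz$. By (C3), the colored points $z-Pz\in V^\perp$ satisfy the hypothesis of Lemma A.1. Extending the resulting map by the identity on $V$ proves (2).

For our pair, it follows that $V_x=\mathbb Rx$ for every nonzero $x$ in either cloud.

*2. Reduction to a balanced set.* The type of $x\ne0$ determines the norms and types of all points on its ray. Keep the outermost point of each ray and normalize it. This selects a set of types and rescales each fiber, so it gives a coherent pair $U=D(X)$, $U'=D(X')$. The new pair is *balanced*: every shell at $x$ sums to a multiple of $x$. It is not isometric, since a type-preserving map would match the contents of all rays, and (C1) matches any points at the origin.

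Join two points of the same cloud if they are not orthogonal. Lying in the same component of this graph is definable. Hence components that share a type have equally many points of every type, and corresponding components of $U$ and $U'$ form a coherent pair. By (C1), the components of $U$ can be matched bijectively with corresponding components of $U'$.

Matched components span spaces of equal dimension, since (C1) and (C3) give equal traces for all powers of their Gram matrices. If this dimension is at most three, they are isometric by (2) with $d=3$. Different components are orthogonal, so such isometries could be combined. Therefore some component spans $\mathbb R^4$, and it is all of $U$.

**Definition A.2.** A coherent pair $U,U'\subset S^3$ is *critical* if it is balanced and not isometric, and $U$ is connected and spans $\mathbb R^4$.

Let $F\subseteq U$ be a fiber of a critical pair, and let $x\in U$. By balance, $\sum_{y\in F}(x\cdot y)y$ is a multiple of $x$. It is nonzero unless $x\perp F$. So every point lies in the span of $F$ or is orthogonal to it, and connectivity shows that $F$ spans $\mathbb R^4$.

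The sum of $F$ is a multiple of every $x\in U$, so it is zero. Hence $\{y\in F:x\cdot y>0\}$ is nonempty, and its sum is a positive multiple of $x$. Thus

$$\text{every point of }U\text{ is a normalized sum of a subset of }F.\tag{3}$$

*3. Some fiber is small.* Let $\mu<2$ be the minimum distance within a fiber $F$. Every $x\in F$ has the same number $k$ of points of $F$ at distance $\mu$. Balance gives $k\ge2$.

If $k=2$, the two neighbors satisfy $y+\tilde y=2(x\cdot y)x$. Then $F$ is a disjoint union of regular polygons of side $\mu$, inscribed in great circles. There are at least two of them, and we call them the *pieces* of $F$. If $k\ge3$, the pieces are the single points.

Let $\rho(F)$ be the least distance between different pieces. A volume comparison shows that $F$ has at most $(4/\rho(F))^4$ pieces. Lying in the same piece is definable, so the corresponding fiber of $U'$ has the same number of pieces, of the same size.

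**Lemma A.3 (Pieces are far apart).** *There is a computable absolute constant $\rho_0>0$ such that every fiber of a critical pair has $\rho(F)\ge\rho_0$.*

**Lemma A.4 (Long polygons are rigid).** *For $b\ge1$, there is no critical pair in which every fiber has at most $b$ pieces and every piece has more than $4b+12$ points.*

Apply these lemmas with $b=\lceil(4/\rho_0)^4\rceil$. Some fiber $F$ then has at most $M=b(4b+12)$ points. By (3), $|U|\le n_0:=2^M$.

Finally, consider a color occurring in $F^2$, with shell size $j$ and inner product $t$. Its shell at $x$ sums to $jt\,x$. So $jt$ is an eigenvalue of the adjacency matrix of this color, a 0/1 matrix of order at most $M$. This leaves finitely many Gram matrices for $F$. By (3), it leaves finitely many sets $U$ up to orthogonal maps. ∎

## B Proof of the lemma on distances between pieces

We prove Lemma A.3. Let $F\subseteq U$ be a fiber of a critical pair, and assume $\rho=\rho(F)<1$. All constants below are absolute and computable.

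### B.1 Neighborhoods and shell sizes

For $x\in F$, we define a set $N(x)\subseteq F$.

- If the pieces are points, $N(x)$ consists of the points at distance $\rho$ from $x$.
- If the pieces are polygons, let $\ell$ be the largest distance within a polygon that is at most $\rho$. Then $N(x)$ consists of the two points of the polygon of $x$ at distance $\ell$, and all points of other polygons at distance $\rho$.

In the second case $\ell>\rho/2$. Indeed, a polygon has diameter at least $\sqrt3$, so it has a next larger distance. That distance exceeds $\rho$ and is at most $\ell+\mu\le2\ell$. Also, every $x$ has a point of another polygon at distance $\rho$, because all points of $F$ have the same type.

The relation $y\in N(x)$ is symmetric and definable, and has the following properties.

**(N1)** *All chords $y-x$, $y\in N(x)$, have length in $[\rho/2,\rho]$, and $|N(x)|\le164$.* By volume, at most $3^4=81$ pieces contain a point at distance $\rho$ from $x$. A great circle contains at most two such points.

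**(N2)** *Three of these chords make pairwise angles of at least $60^\circ$.* In the first case, take any three neighbors. In the second, take the two on the polygon of $x$ and one other. In the triangle formed by $x$ and any two of these, the side opposite $x$ is a longest side.

The set $\{x\}\cup N(x)$ does not lie on a great circle. Otherwise two of the three chords would point to the same side of $x$, and would make an angle of at most $30^\circ$. So we can choose $y_1,y_2\in N(x)$ with $x,y_1,y_2$ linearly independent.

The color $c(x,z)$ determines $x\cdot z$ and the multiset of inner products of $z$ with $N(x)$. The inner products with $x,y_1,y_2$ leave at most two choices for a unit vector. Hence

$$\text{every shell at a point of }F\text{ has at most }K=2\cdot164^2\text{ points.}\tag{4}$$

### B.2 A critical cloud lies on a curve

**Lemma B.1.** *For each $x\in F$, the set $U$ is covered by the zero sets of at most $K^4$ nonzero linear or quadratic forms $g$ satisfying $g(z+\lambda x)=g(z)$ for all $z$ and $\lambda$.*

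*Proof.* Fix $x'\in U'$ of the same type as $x$. Call $z'\in U'$ a *partner* of $z\in U$ if $c(x',z')=c(x,z)$. By (4), every point has between $1$ and $K$ partners. By (C3), if $z'$ is a partner of $z$, then

$$\text{every }w\in U\text{ has a partner }w'\text{ with }w'\cdot z'=w\cdot z.\tag{5}$$

Extend $x$ to a basis $x,w_1,w_2,w_3$ of points of $U$. Consider the linear maps $L$ that send $x$ to $x'$ and each $w_j$ to one of its partners. There are at most $K^3$ of them. Testing against the basis shows that each satisfies $L^\top x'=x$. Put
$$U_L=\{z\in U: z=L^\top z'\text{ for some partner }z'\text{ of }z\}.$$
Applying (5) to $w_1,w_2,w_3$ shows that the sets $U_L$ cover $U$. We cover each of them by at most $K$ forms.

*If $L$ is singular,* then $U_L$ lies in the range of $L^\top$. This is a proper subspace containing $x$, so one linear form suffices.

*If $L$ is invertible but not orthogonal,* then $g(z)=\|L^{-\top}z\|^2-\|z\|^2$ is a nonzero form that vanishes on $U_L$. It is invariant under adding multiples of $x$, because $L^{-\top}x=x'$ and $L^{-1}x'=x$.

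*If $L$ is orthogonal,* then $Lz$ is a partner of $z$ for all $z\in U_L$. Since $|U|=|U'|$ and the pair is not isometric, there is $w\in U$ such that $Lw$ is not a partner of $w$. By (5), every $z\in U_L$ is orthogonal to $w-L^\top w'$ for some partner $w'$ of $w$. These at most $K$ vectors are nonzero and orthogonal to $x$. ∎

Apply the lemma at four linearly independent points of $F$. Split each form into irreducible real factors, which inherit its invariance. Every point of $U$ is then a common zero of four irreducible forms, one for each chosen point. They cannot all be proportional, since a polynomial invariant in four independent directions is constant.

So $U$ is covered by at most $24K^8$ sets $\{g=\tilde g=0\}\cap S^3$, where $g,\tilde g$ are coprime forms of degree at most two. The common zeros of coprime forms make up a cone of dimension at most two. Hence each of these sets has dimension at most one.

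We use the following case of Wongkew's theorem [15]. If a real algebraic subset of the closed unit ball of $\mathbb R^4$ has dimension at most one and is defined by polynomials of degree at most two, then its $\varepsilon$-neighborhood has volume $O(\varepsilon^3)$ for $0<\varepsilon\le1$, with an absolute constant. Taking a maximal $\varepsilon$-separated subset of $F$, we obtain:

$$F\text{ is covered by at most }C_1/\varepsilon\text{ balls of radius }\varepsilon\text{ centered in }F.\tag{6}$$

### B.3 A balanced fiber spreads out

**Lemma B.2.** *There are constants $\eta,\kappa>0$ and $\Lambda\ge2$ such that, if $\varepsilon=\Lambda\rho\le1$, then every ball of radius $\varepsilon$ centered on $S^3$ contains at most $2\kappa^{-1}\varepsilon^{1+\eta}|F|$ points of $F$.*

*Proof.* Fix $x\in F$, let $v$ range over the chords to $N(x)$, and put $\sigma=\sum_v\|v\|^2$. This number does not depend on $x$. Balance and the identity $v\cdot x=-\|v\|^2/2$ give

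$$\sum_v v=-\frac\sigma2\,x.\tag{7}$$

Let $e$ be a unit vector. By (N2), some chord makes an angle of at least $30^\circ$ with both $e$ and $-e$. For this chord, $\|v\|^2-(v\cdot e)^2\ge\rho^2/16$. Since $\sigma\le164\rho^2$, we get

$$\sum_v(v\cdot e)^2\le(1-\eta)\sigma,\qquad \eta=1/2624.\tag{8}$$

Let $o\in S^3$ be the center of the ball. Put $s=1-\eta$, $R(z)=(\varepsilon^2+\|z-o\|^2)^{1/2}$ and $\varphi=R^s$. Then
$$\nabla\varphi=sR^{s-2}(z-o),\qquad
\nabla^2\varphi=sR^{s-2}\Big(I-(1+\eta)\frac{(z-o)(z-o)^\top}{R^2}\Big),$$
and the third derivatives are $O(R^{s-3})$. Since $R$ is 1-Lipschitz and $R\ge2\rho$, it is at least $R(x)/2$ along each chord.

We expand $\sum_v(\varphi(x+v)-\varphi(x))$ by Taylor's formula, writing $R=R(x)\le\sqrt5$.

- By (7), the linear terms sum to $-\frac14s\sigma R^{s-2}\|x-o\|^2\ge-\sigma$.
- By (8), the quadratic terms sum to at least $\frac12s\eta^2\sigma R^{s-2}$.
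- The remainder has absolute value at most $C_2\rho\sigma R^{s-3}\le C_2\Lambda^{-1}\sigma R^{s-2}$.

Take $\kappa=s\eta^2/4$ and $\Lambda=\max(2,C_2/\kappa)$. Then
$$\sum_{y\in N(x)}\big(\varphi(y)-\varphi(x)\big)\ \ge\ \sigma\big(\kappa R(x)^{-1-\eta}-1\big).$$
Sum over $x\in F$. The left side vanishes, because the neighbor relation is symmetric. Hence $\sum_{x\in F}R(x)^{-1-\eta}\le|F|/\kappa$. Every point of the ball has $R\le\sqrt2\,\varepsilon$, which gives the bound. ∎

If $\varepsilon=\Lambda\rho\le1$, then (6) and Lemma B.2 give $1\le2C_1\kappa^{-1}\varepsilon^\eta$. So Lemma A.3 holds with
$$\rho_0=\Lambda^{-1}\min\big\{1,\ (\kappa/(2C_1))^{1/\eta}\big\}.\qquad∎$$

## C Proof of the lemma on long polygons

Suppose that $(U,U')$ is a critical pair as in Lemma A.4. All its pieces are polygons. We show that the pair is isometric, which is a contradiction.

### C.1 A common complex structure

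Let $\Delta$ be a polygon, and let $P_\Delta$ be the projection onto its plane. We have
$$\sum_{z\in\Delta}(x\cdot z)^2=\tfrac12|\Delta|\,\|P_\Delta x\|^2.$$
By (C3), the left side is determined by $c(x,y)$ for any $y\in\Delta$. So the type of $x$ determines the set of values $\|P_\Delta x\|^2$, as $\Delta$ ranges over the at most $b$ polygons of one fiber.

Consequently, for fixed $\Delta$, the function $\|P_\Delta x\|^2$ takes at most $b$ values on any polygon $\Gamma$ of the same cloud. A quadratic form that is not constant on a great circle takes each value there at most four times. As $|\Gamma|>4b$, the function is constant on the circle of $\Gamma$.

The planes are thus pairwise isoclinic. It is classical that such planes belong to one Hopf fibration, and we recall the proof. Identify $\mathbb R^4$ with the quaternions. The circle of $\Gamma$ is $\{e^{\theta l_\Gamma}x_0\}$ for an imaginary unit $l_\Gamma$. Put $r_\Gamma=\bar x_0l_\Gamma x_0$. The plane of $\Gamma$ is $\{x:l_\Gamma x=xr_\Gamma\}$, and $2P_\Gamma-I$ is the map $x\mapsto-l_\Gamma xr_\Gamma$. For unit $x$, this gives
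$$2\|P_\Delta x\|^2-1=l_\Delta\cdot(xr_\Delta\bar x).$$
As $x$ moves along the circle of $\Gamma$, the vector $xr_\Delta\bar x$ rotates about $l_\Gamma$. Constancy therefore forces $l_\Delta=\pm l_\Gamma$ or $r_\Delta=\pm r_\Gamma$.

Work up to sign. If two polygons differ in $l$, they share $r$. Any third polygon differs in $l$ from one of them, so it shares $r$ too. Hence all polygons share $l$, or all share $r$. Left or right multiplication by this unit is an orthogonal complex structure that preserves all the planes.

The same argument applies to $U'$. We may thus assume that $U,U'\subset\mathbb C^2$, and that the polygon through $x$ is $\{e^{it\alpha}x:t\in\mathbb Z\}$. Here $\alpha\in(0,\pi)$ depends only on the type of $x$.

Write $h(x,y)=x_1\bar y_1+x_2\bar y_2$, so that $x\cdot y=\operatorname{Re}h(x,y)$. The two neighbors of $x$ on its polygon have inner products $\operatorname{Re}(e^{\pm i\alpha}h(x,y))$ with $y$. By (C2) and (C3),

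$$\text{the color of }(x,y)\text{ determines }h(x,y)\text{ up to conjugation.}\tag{9}$$

From now on, $c'$ denotes the coloring of $U'$, and $x^\perp$ is the complex line orthogonal to $x$.

### C.2 Aligning the clouds

Call $(x,y)$ an *anchor* if $x,y\in U\cap U'$, $c(x,y)=c'(x,y)$, $h(x,y)\notin\mathbb R$ and $|h(x,y)|<1$.

We may assume that an anchor exists. Since $U$ is connected and spans, it has non-orthogonal points $x,y$ on different complex lines. Moving $x$ along its polygon makes $h(x,y)$ non-real. Take a pair of the same color in $U'$. By (9), after conjugating $U'$ if necessary, a unitary map takes this pair to $(x,y)$.

**Lemma C.1.** *Let $(x,y)$ be an anchor. Outside $x^\perp\cup y^\perp$, the clouds $U$ and $U'$ have the same points, with the same types. If $z\in U$ lies outside $x^\perp\cup y^\perp\cup\mathbb Cx\cup\mathbb Cy$, then there are anchors in $\mathbb Cx\times\mathbb Cz$ and in $\mathbb Cz\times\mathbb Cy$.*

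*Proof.* Let $x_t=e^{it\alpha}x$ run through the polygon of $x$. We first show that $c(x_t,y)=c'(x_t,y)$ for all $t$. By (C3), equality at $t$ implies that the colors at $t-1$ and $t+1$ agree as multisets. For $t=0$, these two colors have different inner products, because $h(x,y)\notin\mathbb R$. So equality holds at $t=1$, and then at all $t$ by induction.

Let $z\in U$ lie outside $x^\perp\cup y^\perp$, with polygon $z_u=e^{iu\beta}z$. Put
$$A=h(x_t,z_u),\qquad B=h(z_u,y),\qquad G=h(y,x_t).$$
The product $ABG$ does not depend on $t$ or $u$. The three products
$$\bar A\bar BG,\qquad A\bar BG,\qquad \bar ABG$$
are nonzero constants times $e^{-2it\alpha}$, $e^{-2iu\beta}$ and $e^{2i(u\beta-t\alpha)}$, respectively.

Choose $t$ so that the first has real part different from $\operatorname{Re}(ABG)$. This excludes at most four vertices. Then choose $u$ so that the same holds for the other two, and so that $A,B\notin\mathbb R$. This excludes at most twelve vertices.

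By (C3), there is $w\in U'$ with $c'(x_t,w)=c(x_t,z_u)$ and $c'(w,y)=c(z_u,y)$. By (9), $A'=h(x_t,w)\in\{A,\bar A\}$ and $B'=h(w,y)\in\{B,\bar B\}$. Three vectors in $\mathbb C^2$ have Gram determinant zero, so
$$1-|A|^2-|B|^2-|G|^2+2\operatorname{Re}(ABG)=0.$$
The same identity holds for $A',B'$, and hence $\operatorname{Re}(A'B'G)=\operatorname{Re}(ABG)$. Our choice of $t$ and $u$ forces $A'=A$ and $B'=B$. Since $x_t,y$ form a complex basis, $w=z_u$.

Thus $U'$ contains $z_u$ with the same type, and with it the whole polygon of $z$. Exchanging the clouds proves the first claim. For the second, $(x_t,z_u)$ and $(z_u,y)$ are anchors. ∎

We finish the proof of Lemma A.4 in two cases.

*Case 1: some $z\in U$ lies outside the four lines of Lemma C.1.* A nonzero vector lies on at most one of $x^\perp,y^\perp,z^\perp$. Applying the lemma to the three anchors shows that $U=U'$, with the same types.

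*Case 2: $U$ lies on the four lines.* By Lemma C.1, so does $U'$, and the clouds agree on $\mathbb Cx\cup\mathbb Cy$. By symmetry, it suffices to show that each polygon of $U$ in $x^\perp$ lies in $U'$ with the same type.

Choose unit vectors $v\in x^\perp$ and $\tilde v\in\mathbb Cx$ with $h(v,y)>0$ and $h(\tilde v,y)>0$. Then $y$ is a positive combination of $v$ and $\tilde v$. So the projection $Q$ onto $y^\perp$ satisfies $Qv=-\lambda Q\tilde v\ne0$ for some $\lambda>0$.

Take a vertex $z=e^{i\theta}v$ of the polygon with $\theta\notin\frac\pi2\mathbb Z$. By (C3), there is $w\in U'$ with $c'(x,w)=c(x,z)$ and $c'(w,y)=c(z,y)$. By (9), $w=e^{\pm i\theta}v$.

Let $S\subseteq U'$ be the shell at $y$ that contains $w$. By (9), its points are among $e^{\pm i\theta}v$ and $e^{\pm i\theta}\tilde v$. Let $m_\pm,\tilde m_\pm\in\{0,1\}$ record which of them occur. The sum of $S$ is a real multiple of $y$. Its component along $iy$ vanishes, so
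$$(m_+-m_-)+(\tilde m_+-\tilde m_-)=0.$$
Its image under $Q$ also vanishes. Since $e^{i\theta}$ and $e^{-i\theta}$ are independent over $\mathbb R$, this gives $\tilde m_\pm=\lambda m_\pm$. Hence $m_+=m_-=1$, and $z\in S$. So $z$ and its polygon lie in $U'$, with the same type. ∎

## D Proofs for Section 4

*Proof of Corollary 4.1.* By Appendix A, a counterexample yields a critical pair with at most $n_0$ points in each cloud. Rescale each fiber by a positive factor that encodes its type. The coloring stays coherent. The clouds are centered, because every fiber sums to zero. By Lemma 2.2, they are equivalent as unlabeled clouds. A congruence would fix the origin and preserve norms, hence types, so none exists. ∎

*Proof of Proposition 4.2.* (a) Take distinct unit vectors $u_1,\dots,u_m$ in the open positive quadrant of the $(e_1,e_2)$-plane. Put $v=(e_2+e_3)/\sqrt2$ and $w_\pm=(e_1\pm e_3)/\sqrt2$. Let $Y_\pm$ consist of $u_1,\dots,u_m,v,w_\pm$ and their negatives. For odd $n$, add $e_4$.

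The two distances from $y$ to an antipodal pair $\pm z$ depend only on $|y\cdot z|$, and these numbers agree in the two clouds. By induction, all points of corresponding antipodal pairs receive the same 1-WL color, as do the two copies of $e_4$.

A congruence preserves antipodal pairs, so it is linear. Every product $(a\cdot b)(b\cdot c)(c\cdot a)$ is nonnegative in $Y_+$, whereas the triple $u_1,v,w_-$ gives a negative one. So the clouds are not congruent.

(b) Index the coordinates of $\mathbb R^6$ by the edges of $K_4$. For each vertex $v$, choose $m$ distinct unit vectors that are positive on the three edges at $v$ and zero elsewhere. For the $j$-th vector, include the four points obtained by changing an even number of its three signs, with label $(v,j)$. This centered cloud $X$ has $16m$ directions. Define $X^u$ in the same way, but with odd sign changes at the vertex $u$.

A congruence from $X$ to $X^u$ preserves the coordinate space of each vertex, hence each coordinate axis. It is therefore a sign change. But a sign change alters the parity at an even number of vertices, so the clouds are not congruent.

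Equivalence under 2-WL amounts to Duplicator winning the bijective game with three pebble pairs [2, 7]. Negating the coordinate of the edge $uv$ maps $X^u$ to $X^v$. Duplicator maintains an identification of the second cloud with some $X^u$, such that no point at $u$ is pebbled and paired pebbles coincide.

After a pebble pair is lifted, some vertex $v\ne u$ is also free of pebbles. She plays the bijection that negates the coordinate $uv$ on the points at $u$ and fixes all other points. If Spoiler chooses a point at $u$, she switches the identification to $X^v$. This fixes the other pebbled points and restores the invariant. ∎

*Proof of Corollary 4.3.* The barycenter of a cloud lies in the relative interior of its convex hull. So $n$ points in convex position have $n$ distinct directions, and Theorem 3.1 applies. Subsets of $S^3$ are in convex position, and Proposition 4.2(a) shows that order one does not suffice. ∎
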